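\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{myerson}{Myerson's Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{The Cost of Equal Pay in Two-Stage Crowdsourcing Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-stage crowdsourcing auction of Mak and Lam, workers report a unit cost and a capacity, and are paid pro rata for the part of their assignment that they complete. The auction lets the requester equalize the amount of work, but it can pay very different piece rates for identical work. In this paper, we ask what it costs to equalize the rates. We consider deterministic strategyproof mechanisms that assign exactly the requested amount of work whenever the reported capacities allow it. First, we prove that equal pay removes all benefit of competition: the common rate is always at least $\bar b$, the highest possible cost, however low the bids are. Secondly, we allow the rates of the $n$ workers to differ by $\Delta$. Under replacement monotonicity, a condition that the rules of Mak and Lam satisfy, each rival with idle capacity can lower a worker's rate by at most $\Delta$, so no rate falls below $\bar b-(n-1)\Delta$. We construct a clock auction that attains this bound. Finally, we consider large markets of independent, identically distributed workers, with costs independent of capacities and demand a fixed fraction of expected capacity. There the best saving per unit among replacement monotone mechanisms is of order $\min(\bar b,n\Delta)$. For regular cost distributions, a limit with $n\Delta\to\infty$ costs nothing asymptotically.
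\end{abstract}

\begin{IEEEkeywords}
crowdsourcing, mechanism design, equal pay, private capacities, clock auction
\end{IEEEkeywords}

\section{Introduction}
Crowdsourcing platforms buy large numbers of small, interchangeable tasks, such as image labels and voice recordings. A platform rarely knows what a task costs a worker or how many tasks he has time for, and it can do little if he leaves an assignment unfinished. Mak and Lam \cite{MakLam} designed a two-stage auction for this situation. Workers first bid a unit cost and a capacity. They then deliver as much of their assignment as they choose and are paid in proportion. To keep workers on the platform, the allocation has a parameter $k$ that ranges from equal shares ($k=0$) to hiring the cheapest workers first ($k=\infty$). Garimidi, Neuder and Roughgarden \cite{GNR} have since analysed similar rules, without capacities, for decentralized procurement.

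These studies are concerned with equality of \emph{work}. However, pro-rata payment also gives each worker a \emph{piece rate}, and two workers doing the same task in the same round generally receive different rates. In Section \ref{sec:equal} we give an example in which workers with identical bids receive rates at opposite ends of the range of possible costs. This matters for long-term participation, since unequal pay among peers is known to cause quits \cite{Dube}. It is therefore natural to ask whether a truthful auction can offer equal pay for equal work, and what the requester must spend to keep the rates close together.

The usual way to obtain equal rates is the uniform-price auction. Its bidders can gain by withholding quantity \cite{Ausubel2014,Iyengar}, although the gain vanishes in large markets \cite{Azevedo}. Results that cover all truthful mechanisms have been obtained under envy-freeness. Goldberg and Hartline \cite{Goldberg} showed that it limits the revenue from digital goods. Closest to our question, Br\^anzei et al.\ \cite{Branzei} proved that a truthful multi-unit auction for buyers with budgets must waste units if it gives every buyer his demand at a common price. Shinozaki \cite{Shinozaki} studied the requirement that no bidder wish to trade at another's unit price. These notions restrict who may be rationed. Equal pay alone does not, so it leaves the designer free to use any rationing scheme to restore incentives.

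Three other lines of work are related. Barber\`a and Jackson \cite{BJ} showed that strategyproof exchange reduces to trade in fixed proportions. They used a much richer preference domain and, for more than two agents, further axioms. Optimal auctions with private capacities were derived in \cite{Iyengar,Malakhov}, where unit prices may differ and capacity cannot be overstated. Feldman et al.\ \cite{Feldman} determined the price of equal payments in contract design, where actions are hidden but costs are known. We know of no earlier bound on what a truthful auction must pay when the only fairness constraint is on the spread of its unit prices.

In this work, we study deterministic strategyproof two-stage mechanisms that assign exactly the requested amount of work whenever possible. We first prove that if such a mechanism pays equal rates, it pays at least the highest possible cost $\bar b$ for every unit at every bid profile. No anonymity, continuity or envy-freeness is assumed. Secondly, we allow a gap of $\Delta$ between rates. For replacement monotone mechanisms, in which a hired worker who takes less work never causes another to get less, we prove that no rate is below $\bar b-(n-1)\Delta$. We attain this bound with a new mechanism, the \emph{paced auction}. Thirdly, for large markets with independent types, we show that $1/n$ is the critical order of $\Delta$ in this class. Well below it the requester saves almost nothing. Well above it, if costs are regular, she saves asymptotically as much as with no limit on the gap.

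Section \ref{sec:background} recalls the two-stage auction. Section \ref{sec:equal} presents the lower bounds on pay, and Section \ref{sec:paced} presents the paced auction. Section \ref{sec:large} treats large markets, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background} \label{sec:background}
A requester (``she'') needs $c>0$ units of divisible work from $n\ge2$ workers (each ``he''). In the model of \cite{MakLam}, Worker $i$ has a unit cost $v_i$, a capacity $q_i$, and a fixed expected proportion $\beta_i$ of acceptable work. In the first stage he is assigned a \emph{load} $x_i$ and promised a payment $p_i$. We call him \emph{hired} if $x_i>0$, and his \emph{rate} is then
\begin{equation*}
r_i=p_i/x_i .
\end{equation*}
A worker who is not hired has $p_i=0$. In the second stage he delivers any amount $z\le\min(x_i,q_i)$ and receives $r_i$ for each accepted unit. There is no fine for delivering less than $x_i$. His expected utility is $\beta_i(r_i-b_i)z$, where $b_i=v_i/\beta_i$. The factor $\beta_i$ does not affect his choices, so we call $b_i$ his cost and take his type to be
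\begin{equation*}
\theta_i=(b_i,q_i)\in(0,\bar b]\times(0,\infty).
\end{equation*}
Table \ref{tab:symbols} lists the main symbols. For a set $S$ of workers we write $q(S)=\sum_{j\in S}q_j$, and similarly for other vectors.

A \emph{mechanism} maps each profile $\theta$ of reports deterministically to loads and payments such that
\begin{equation}
0\le x_i\le q_i,\qquad \sum_i x_i=\min\Big(c,\sum_i q_i\Big). \label{eq:feasible}
\end{equation}
It is \emph{strategyproof} if reporting truthfully and completing the load is always optimal. That is, whenever $\theta'$ differs from $\theta$ only in the report of Worker $i$,
\begin{equation}
p_i(\theta)-b_ix_i(\theta)\ \ge\ \big(r_i(\theta')-b_i\big)z \label{eq:sp}
\end{equation}
for all $0\le z\le\min(x_i(\theta'),q_i)$. The right side is read as $0$ when $z=0$. This case gives individual rationality: $r_i\ge b_i$ for every hired worker.

We use the following form of a result of \cite{Myerson}; see also \cite{Koutsopoulos}.
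\begin{myerson}
Fix all reports except the bid $b_i$. If the truthful bid maximizes payment minus cost for every $b_i$, then $x_i$ is non-increasing in $b_i$ and, for some $\kappa$ independent of $b_i$,
\begin{equation}
p_i(b_i)=b_ix_i(b_i)+\int_{b_i}^{\bar b}x_i(s)\,ds+\kappa. \label{eq:pay}
\end{equation}
If $b_i$ has distribution $F$ with positive density $f$, then $\E p_i=\E[\delta(b_i)x_i]+\kappa$, where $\delta(b)=b+F(b)/f(b)$.
\end{myerson}
The distribution is \emph{regular} if $\delta$ is non-decreasing. For such a distribution, the rules of \cite{MakLam} pay \eqref{eq:pay} with $\kappa=0$ and assign
\begin{equation}
x_i=\min\big(q_i,\ \mu\,\delta(b_i)^{-k}\big), \label{eq:krule}
\end{equation}
where $\mu$ is chosen to satisfy \eqref{eq:feasible}.

\begin{table}[!t]
\caption{Main symbols} \label{tab:symbols}
\centering
\begin{tabular}{lp{5.6cm}}
\hline
Symbol & Meaning\\
\hline
$b_i,\ q_i$ & Cost and capacity of Worker $i$\\
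$x_i,\ p_i,\ r_i$ & His load, promised payment and rate\\
$u_i$ & Number of other workers with idle capacity\\
$c,\ n$ & Work requested and number of workers\\
$\bar b$ & Highest possible cost\\
$\Delta$ & Limit on the pay gap\\
$L,\ \ell_i$ & Load ceiling, and $\ell_i=\min(q_i,L)$\\
$\sigma_t,\ e_t$ & Worker leaving at step $t$, and his exit price\\
\hline
\end{tabular}
\end{table}

\section{Equal pay in the two-stage auction} \label{sec:equal}
In this section, we define the pay gap and bound from below the rates of mechanisms whose gap is small.

\subsection{The pay gap}
\begin{definition}
A mechanism has \emph{pay gap at most $\Delta$} if $|r_i-r_j|\le\Delta$ for all hired workers $i,j$ at every profile. It gives \emph{equal pay} if this holds with $\Delta=0$.
\end{definition}

When $k=0$, the loads in \eqref{eq:krule} ignore the bids, so every rate is $\bar b$. For any $0<k<\infty$, the gap can be almost as large as $\bar b$. To see this, let $F$ be uniform, $\bar b=c=1$, and $0<\epsilon<1$. Let three workers all bid $\epsilon$, with capacities $1$, $1$ and $1/(1+2\epsilon^{-k})$. Worker 3 receives his full capacity whatever he bids, so $r_3=1$. Worker 1 has a load of at least $1/3$, and with a bid $s>\epsilon$ he would receive at most $(\epsilon/s)^k$. Hence
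\begin{equation*}
r_1\le\epsilon+3\int_\epsilon^1(\epsilon/s)^k\,ds\longrightarrow0\qquad(\epsilon\to0).
\end{equation*}

\subsection{Equal pay and competition}
We begin with two Lemmas that hold for every strategyproof mechanism. The first says that a worker who can hardly be replaced is paid nearly $\bar b$ or more.

\begin{lemma} \label{lem:needed}
Let Worker $i$ be hired, and let $w=\sum_{j\ne i}(q_j-x_j)$ be the idle capacity of the others. Then $r_i\ge\bar b\,(1-w/x_i)$.
\end{lemma}
\begin{proof}
We may assume $w<x_i$. If he reports $(\bar b,q_i)$, the total load is unchanged, so he receives at least $x_i-w$. His rate is then at least $\bar b$. By \eqref{eq:sp}, $(r_i-b_i)x_i\ge(\bar b-b_i)(x_i-w)$, and so $r_ix_i\ge\bar b(x_i-w)$.
\end{proof}

The second says that a worker's capacity can be cut to just below his load without raising his rate by much. This is where the absence of fines is used.

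\begin{lemma} \label{lem:shrink}
Let Worker $i$ be hired, and let $0<\eta<b_i$ and $0\le\epsilon<x_i$. If his report is changed to $(b_i-\eta,\,x_i-\epsilon)$, his new load $x_i'$ and payment $p_i'$ satisfy
\begin{equation*}
x_i-r_i\epsilon/\eta\ \le\ x_i'\ \le\ x_i-\epsilon,\qquad p_i'\le p_i .
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:shrink}.
\end{proof}

Under equal pay, all hired workers share the rate that Lemma \ref{lem:shrink} controls. A low rate can therefore be carried to profiles with less and less capacity, until it contradicts Lemma \ref{lem:needed}. The difficulty is that the mechanism may rearrange all the other loads after each cut, and may leave the idle capacity with workers who are not hired. The following theorem shows that no such rearrangement helps.

\begin{theorem} \label{thm:equal}
A strategyproof mechanism that gives equal pay has $r_i\ge\bar b$ for every hired worker at every profile. More generally, for each profile $\theta$ and each $\gamma>0$, there is a $\Delta>0$ such that every strategyproof mechanism with pay gap at most $\Delta$ pays all workers hired at $\theta$ a rate of at least $\bar b-\gamma$.
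\end{theorem}
\begin{proof}
See Appendix \ref{app:equal}.
\end{proof}

Thus the rule with $k=0$, which makes no use of the bids, is a cheapest strategyproof equal-pay mechanism at every profile. One might suspect that this is caused only by profiles at which capacity is scarce. However, the same effect appears when ample reserve capacity is guaranteed.

\begin{proposition} \label{prop:reserve}
Let $B$ be a set of workers with fixed, known types and $q(B)\ge c$. Consider a mechanism defined only on profiles with these types. Suppose that it gives equal pay, satisfies \eqref{eq:sp} for workers outside $B$, and pays hired workers in $B$ at least their cost. Then its rate is always at least $\min_{j\in B}b_j$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:reserve}.
\end{proof}

By contrast, the freedom to leave work unfinished is essential. Suppose that fines prevent workers from overstating capacity, as assumed in \cite{Iyengar,Malakhov}. Divide the work into $m<n$ equal lots, and call a worker eligible if $q_i\ge c/m$. If more than $m$ are eligible, give one lot to each of the $m$ lowest eligible bidders, at a rate equal to the next eligible bid. Otherwise, give each eligible worker a lot, assign any remainder in index order up to capacity, and pay $\bar b$. A worker who makes himself ineligible either gets nothing, or gets less than a lot when he could have had a lot at the rate $\bar b$. Hence this mechanism is truthful. It gives equal pay, and its rate can be arbitrarily low.

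\subsection{A sharp bound for a positive pay gap}
To obtain the exact dependence on $\Delta$, we use a version of a condition of Barber\`a, Jackson and Neme \cite{BJN}.

\begin{definition}
A mechanism is \emph{replacement monotone} if, whenever $\theta$ and $\theta'$ differ only in the report of Worker $i$ and $0<x_i(\theta')\le x_i(\theta)$, we have $x_j(\theta')\ge x_j(\theta)$ for all $j\ne i$.
\end{definition}

The rules \eqref{eq:krule} have this property, because a worker affects the other loads only through $\mu$, which moves them all in the same direction. So does hiring the cheapest workers first, with ties broken in a fixed order.

\begin{theorem} \label{thm:gap}
Consider a strategyproof, replacement monotone mechanism with pay gap at most $\Delta$. At any profile, let $u_i$ be the number of workers $j\ne i$ with $x_j<q_j$. Then every hired Worker $i$ has
\begin{equation*}
r_i\ \ge\ \bar b-u_i\Delta\ \ge\ \bar b-(n-1)\Delta .
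\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

Without a limit on the gap, one cheap rival with enough capacity can bring a worker's rate close to zero. Theorem \ref{thm:gap} shows that with the limit, each rival is worth at most $\Delta$ per unit, however cheap or large he is.

\section{An auction mechanism to limit the pay gap} \label{sec:paced}
We now give a mechanism that attains the bound of Theorem \ref{thm:gap}. It builds on descending clock auctions \cite{MilgromSegal} in which workers secure units as their rivals leave \cite{Ausubel2004,GMR}. In such an auction, rates can differ widely when the price falls a long way between exits. The new ingredient is a rule that prevents this:
\begin{quote}
The price may fall at most $\Delta$ below the level at which the most recent $L$ units of capacity began to leave. If nobody leaves by then, the platform dismisses a worker.
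\end{quote}
Here $L>0$ is a ceiling on individual loads, and each capacity is counted as $\ell_j=\min(q_j,L)$. The ceiling is lifted only if the work cannot otherwise be completed. The rule looks only at the capacities of workers who have already left. Hence a worker who is still in the auction cannot use his own capacity to influence it.

Algorithm \ref{alg:paced} gives the details. The \emph{paced auction} uses these loads and pays \eqref{eq:pay} with $\kappa=0$. It needs no information about the distribution of bids. Since dismissals follow the indices, the platform may wish to draw the indices at random before bidding. When $\Delta\ge\bar b$ and $L\ge c$, nobody is dismissed and the cheapest workers are hired first, as with $k=\infty$.

\begin{algorithm}[!t]
\DontPrintSemicolon
\KwInput{reports $(b_j,q_j)$, and $c,\Delta,L$}
\KwOutput{loads $x_1,\ldots,x_n$}
$\ell_j:=\min(q_j,L)$ for all $j$; $A:=\{1,\ldots,n\}$; $e_0:=\bar b$\;
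\For{$t=1,\ldots,n$}{
  $h(t):=$ the largest $h\in\{1,\ldots,t-1\}$ with $\ell_{\sigma_h}+\cdots+\ell_{\sigma_{t-1}}\ge L$, or $0$ if there is none\;
  $e_t:=\max\big(e_{h(t)}-\Delta,\ \max_{j\in A}b_j\big)$\;
  \eIf{$b_j=e_t$ for some $j\in A$}{
    $\sigma_t:=$ the largest such $j$\;
  }{
    $\sigma_t:=$ the largest $j\in A$ (a \emph{dismissal})\;
  }
  $A:=A\setminus\{\sigma_t\}$\;
}
Assign the $c$ units in the order $\sigma_n,\ldots,\sigma_1$, filling each Worker $j$ up to $\ell_j$\;
Assign any remainder in the order $1,\ldots,n$, filling each Worker $j$ up to $q_j$\;
\caption{Loads of the paced auction}
\label{alg:paced}
\end{algorithm}

For example, let $\bar b=10$, $c=3$, $L=2$ and $\Delta=1$, and let Workers 1 to 5 report $(2,1)$, $(3,2)$, $(4,1)$, $(8.5,2)$ and $(9.5,2)$. Hiring the cheapest first gives Workers 1 and 2 their full capacities, at rates $4$ and $6.25$. In the paced auction, Workers 5 and 4 leave at their bids, and Workers 3 and 2 are dismissed at the price $7.5$. The loads are the same as before, but the rates are $7.5$ and $8$.

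The analysis rests on three Lemmas. The first is essentially Theorem 1 of \cite{MakLam}, stated for the form of allocation that its proof uses. We include a short proof for completeness.

\begin{lemma} \label{lem:truncation}
Suppose that $x_i=\min(q_i,D_i(b_i))$ for each $i$, where the function $D_i\ge0$ is non-increasing and is determined by the reports of the other workers. Then the payments \eqref{eq:pay} with $\kappa=0$ make the mechanism strategyproof.
\end{lemma}
\begin{proof}
See Appendix \ref{app:truncation}.
\end{proof}

\begin{lemma} \label{lem:form}
The loads of Algorithm \ref{alg:paced} have the form required in Lemma \ref{lem:truncation}, and they are replacement monotone.
\end{lemma}
\begin{proof}
See Appendix \ref{app:form}.
\end{proof}

\begin{lemma} \label{lem:window}
If $\sum_j\ell_j<c$, every rate of the paced auction is $\bar b$. Otherwise, let $m$ be the smallest index for which $\sigma_m$ is hired. Then every rate lies in $[e_m,\,e_{h(m)}]$.
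\end{lemma}
\begin{proof}
See Appendix \ref{app:window}.
\end{proof}

Since $e_m\ge e_{h(m)}-\Delta$, Lemmas \ref{lem:truncation}--\ref{lem:window} give the following.

\begin{theorem} \label{thm:paced}
For all $\Delta>0$ and $L>0$, the paced auction is strategyproof and replacement monotone, and has pay gap at most $\Delta$.
\end{theorem}

\begin{corollary} \label{cor:tight}
Let $\Delta>0$, and let $1\le u\le n-1$ be an integer with $u\Delta<\bar b$. Then a paced auction attains $r_i=\bar b-u\Delta$ at a profile with $u_i=u$. In particular, if $(n-1)\Delta<\bar b$, the lowest rate paid by any mechanism covered by Theorem \ref{thm:gap} is exactly $\bar b-(n-1)\Delta$.
\end{corollary}
\begin{proof}
Let $L=c/(n-u)$, let every capacity be $L$, and let every bid be below $\bar b-u\Delta$. Then $h(t)=t-1$, and $e_t=\bar b-t\Delta$ for $t\le u$. The first $u$ workers to leave get no work, and the others are filled to capacity. Hence $u_i=u$ for each hired worker, and $m=u+1$. Lemma \ref{lem:window} gives $r_i\le e_u=\bar b-u\Delta$, and Theorem \ref{thm:gap} gives equality.
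\end{proof}

The next theorem bounds the rates at general profiles. The last term in \eqref{eq:enough} accounts for the capacity lost through dismissals.

\begin{theorem} \label{thm:cost}
Let $0<y\le\bar b$. If
\begin{equation}
\sum_{j:\,b_j\le y}\ell_j\ \ge\ c+L+\frac{2L(\bar b-y)}{\Delta}, \label{eq:enough}
\end{equation}
then every rate of the paced auction is at most $y$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cost}.
\end{proof}

\section{Balancing cost and the pay gap in large markets} \label{sec:large}
In this section, we analyse the kind of market simulated in \cite{MakLam}. Types are independent and identically distributed, and each worker's cost is independent of his capacity. Costs have a continuous positive density $f$ on $(0,\bar b]$, and capacities have a finite mean $\bar q$. The requester needs $c=\rho\bar qn$ units, where $0<\rho<1$ is fixed. Expected supply equals demand at the price $y^*=F^{-1}(\rho)$.

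As in \cite{MakLam}, we measure cost by the promised payments. For a measurable mechanism, the expected \emph{saving} per unit, relative to paying $\bar b$, is
\begin{equation*}
S_n=\frac1c\,\E\sum_i(\bar b\,x_i-p_i).
\end{equation*}

\begin{theorem} \label{thm:large}
In this market, the following hold.
\begin{enumerate}
\item Every strategyproof, replacement monotone mechanism with pay gap at most $\Delta$ has $S_n\le\min(\bar b,n\Delta)$.
\item There are constants $a,L,n_0>0$, depending only on $\rho$ and the type distribution, such that the paced auction with ceiling $L$ has $S_n\ge a\min(\bar b,n\Delta)$ for all $n\ge n_0$ and all $\Delta>0$.
\item If $\Delta_n\le\bar b$ and $n\Delta_n\to\infty$, the paced auction with gap $\Delta_n$ and ceiling $L_n=\sqrt{n\Delta_n}$ has $\liminf S_n\ge\bar b-y^*$.
\item If $F$ is regular, every sequence of strategyproof mechanisms has $\limsup S_n\le\bar b-y^*$, whatever its pay gaps.
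\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

Part 4 is the standard benchmark from Myerson's theory. Parts 1 and 2 determine the best saving among replacement monotone mechanisms up to a constant factor, for every $\Delta$. Parts 3 and 4 show that, with regular costs, a requester can promise a gap that tends to zero, such as $\bar b/\sqrt n$, at asymptotically no cost per unit. The promise and the incentives hold exactly at every profile. If she promises a gap of zero instead, Theorem \ref{thm:equal} shows that she loses the whole saving $\bar b-y^*$.

\section{Conclusion} \label{sec:conclusion}
In this paper, we have studied equality of pay in two-stage auctions that must assign a fixed amount of work. When capacities are private and unfinished work is not fined, a deterministic strategyproof mechanism with equal rates can never pay less than the highest possible cost.

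Secondly, we have measured what a positive gap allows. Under replacement monotonicity, each rival with idle capacity lowers a rate by at most $\Delta$, and the paced auction attains this bound. In the large markets of Section \ref{sec:large}, a gap of order $1/n$ is necessary and sufficient for such a mechanism to save a constant amount per unit.

Finally, we note some limitations. Without replacement monotonicity, Theorem \ref{thm:equal} shows that the saving at each profile vanishes with $\Delta$, but gives no rate of convergence. We have not treated lotteries that are truthful only in expectation, or requesters who accept a variable amount of work. The paced auction may also turn away workers who would accept the going rate. How workers weigh this against a guarantee of similar pay is a question for experiments on a real platform.

\appendices

\section{Proof of Lemma \ref{lem:shrink}} \label{app:shrink}
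We drop the subscript $i$ and write $b'=b-\eta$. By \eqref{eq:feasible}, $x'\le x-\epsilon$. A worker of type $(b',x-\epsilon)$ can make the old report and deliver $x-\epsilon$ units. A worker of the old type can make the new report and deliver $x'$ units. Hence \eqref{eq:sp} gives
\begin{align}
p'-b'x'&\ge(r-b')(x-\epsilon), \label{eq:ic1}\\
(r-b)x&\ge p'-bx'. \label{eq:ic2}
\end{align}
Adding \eqref{eq:ic1} and \eqref{eq:ic2} yields $\eta x'\ge\eta x-(r-b')\epsilon\ge\eta x-r\epsilon$. Moreover, \eqref{eq:ic2} gives $p'\le p-b(x-x')\le p$.

\section{Proof of Theorem \ref{thm:equal}} \label{app:equal}
The first statement follows from the second, since a mechanism with equal pay has gap at most $\Delta$ for every $\Delta>0$. Let $\mathcal T$ be the set of profiles with $\sum_jq_j\ge c$. Outside $\mathcal T$ no capacity is idle, so Lemma \ref{lem:needed} gives rates of at least $\bar b$.

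Suppose the second statement fails for some $\theta^0\in\mathcal T$ and $\gamma>0$. Then there are strategyproof mechanisms $M_1,M_2,\ldots$ with pay gaps at most $\Delta_t\to0$ such that $R_t(\theta^0)<\bar b-\gamma$. Here $R_t(\theta)>0$ denotes the lowest rate that $M_t$ pays at $\theta$.

We study near-minimizers of a penalized rate, in the spirit of \cite{Ekeland}. Define
\begin{equation*}
\Phi_t(\theta)=R_t(\theta)+\lambda\sum_j\Big(q_j+\frac1{b_j}\Big),\qquad \Phi_t^*=\inf_{\mathcal T}\Phi_t .
\end{equation*}
Fix $\lambda>0$ so small that the penalty at $\theta^0$ is at most $\gamma/2$. Then
\begin{equation}
\Phi_t^*\le\bar b-\gamma/2\qquad\text{for all }t. \label{eq:low}
\end{equation}
Call a sequence $\theta^t\in\mathcal T$, indexed by any infinite set of $t$, \emph{minimizing} if $\Phi_t(\theta^t)-\Phi_t^*\to0$. Loads and rates at the $t$th term always refer to $M_t$. By \eqref{eq:low}, along a minimizing sequence the rates and capacities are bounded, and the bids are bounded away from $0$. We can therefore fix a minimizing sequence $\theta^t$ that converges to some $\theta^*$ with all $b_j^*>0$ and $0\le q_j^*<\infty$.

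\subsection*{\textbf{Step 1}) Hired workers have little idle capacity}
Let $M_t$ hire Worker $i$ at $\theta\in\mathcal T$, and apply Lemma \ref{lem:shrink} with $\epsilon=0$. The new profile is in $\mathcal T$, because $x_i+\sum_{j\ne i}q_j\ge c$. His load is unchanged and his rate does not rise, so the new lowest rate is at most $R_t(\theta)+\Delta_t$. His capacity has fallen by $q_i-x_i$. Letting $\eta\to0$, we obtain
\begin{equation*}
\lambda(q_i-x_i)\le\Phi_t(\theta)-\Phi_t^*+\Delta_t .
\end{equation*}
Thus, along any minimizing sequence, the idle capacity of the hired workers tends to $0$.

\subsection*{\textbf{Step 2}) The limit satisfies $\sum_jq_j^*=c$}
Suppose instead that $\sum_jq_j^*>c$. Put
\begin{equation*}
\epsilon_t=\frac1t+\sum_j|q_j^t-q_j^*|\ \longrightarrow\ 0 .
\end{equation*}
Call a set $J$ of workers \emph{reachable} if, along some subsequence of the indices, there is a minimizing sequence $\tilde\theta^t\to\theta^*$ with
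\begin{equation*}
\tilde q_j^t\le q_j^t\ \text{ for all }j,\qquad \tilde q_j^t\le q_j^t-\epsilon_t\ \text{ for }j\in J .
\end{equation*}
The empty set is reachable. Let $J$ be a maximal reachable set, with sequence $\tilde\theta^t$. Passing to a subsequence, we may assume that the same set $S$ is hired at every $\tilde\theta^t$. By Step 1, the loads satisfy $\tilde x_j^t\to q_j^*$ for $j\in S$, and hence $q^*(S)=c$.

If $S$ contained a member of $J$, we would have
\begin{equation*}
c\le\tilde q^t(S)\le q^t(S)-\epsilon_t<q^*(S)=c .
\end{equation*}
So $S$ and $J$ are disjoint. Choose $i\in S$ with $q_i^*>0$. For large $t$ we can apply Lemma \ref{lem:shrink} to Worker $i$ at $\tilde\theta^t$, with $\epsilon=\epsilon_t$ and $\eta=\sqrt{\epsilon_t}$. Call the resulting profile $\hat\theta^t$.

The new report of Worker $i$ tends to $(b_i^*,q_i^*)$, so $\hat\theta^t\to\theta^*$. Since $\sum_jq_j^*>c$, we have $\hat\theta^t\in\mathcal T$ for large $t$. His load falls by $O(\sqrt{\epsilon_t})$, so it still tends to $q_i^*>0$, and his payment does not rise. His rate therefore rises by at most $o(1)$, which gives
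\begin{equation*}
R_t(\hat\theta^t)\le R_t(\tilde\theta^t)+\Delta_t+o(1).
\end{equation*}
The penalties at $\hat\theta^t$ and $\tilde\theta^t$ have the same limit, so $\hat\theta^t$ is minimizing. Finally, $\hat q_i^t=\tilde x_i^t-\epsilon_t\le q_i^t-\epsilon_t$, and no other capacity has changed. Hence $J\cup\{i\}$ is reachable, contrary to the maximality of $J$.

\subsection*{\textbf{Step 3}) Contradiction}
By Step 2, the total idle capacity at $\theta^t$ tends to $0$. Some worker has a load of at least $c/n$, and by Lemma \ref{lem:needed} his rate is at least $\bar b-o(1)$. Thus $\Phi_t(\theta^t)\ge R_t(\theta^t)\ge\bar b-\Delta_t-o(1)$. Since $\theta^t$ is minimizing, this contradicts \eqref{eq:low}.

\section{Proof of Proposition \ref{prop:reserve}} \label{app:reserve}
Let $b^\circ=\min_{j\in B}b_j$, and suppose that the rate at some profile is below $b^\circ$. In Appendix \ref{app:equal}, let every $M_t$ be the given mechanism, let $\Delta_t=0$, and let $\mathcal T$ be its domain. For small $\lambda$, the infimum $\Phi^*$ is below $b^\circ$. No member of $B$ is hired at a profile with $\Phi<b^\circ$, and every minimizing sequence eventually consists of such profiles.

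Steps 1 and 2 change only the reports of hired workers. They therefore apply at these profiles and give $\sum_jq_j^*=c$. However, for large $t$ the workers outside $B$ do all the work at $\theta^t$. Hence $\sum_jq_j^*\ge c+q(B)>c$, a contradiction.

\section{Proof of Theorem \ref{thm:gap}} \label{app:gap}
We use induction on $u_i$, over all profiles and hired workers at once. The case $u_i=0$ is Lemma \ref{lem:needed}.

Let Worker $i$ be hired at $\theta$ with $u_i(\theta)=u\ge1$, and write $b,x,r$ for his bid, load and rate. The others have idle capacity $w>0$, so the total load is $c$. Choose $\epsilon>0$ with $2r\epsilon/b<\min(x,w)$. Since $r\ge b$, this implies $\epsilon<x$.

First change his report to $(b/2,\,x-\epsilon)$. By Lemma \ref{lem:shrink}, his new load $x'$ satisfies
\begin{equation*}
0<x-2r\epsilon/b\le x'<x ,
\end{equation*}
and his payment is at most $rx$. Next change his report to $(b/4,\,x')$, and call this profile $\theta'$. By Lemma \ref{lem:shrink} with $\epsilon=0$, his load is still $x'$ and his payment is still at most $rx$. Thus he has no idle capacity at $\theta'$, and
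\begin{equation}
r_i(\theta')\le\frac{rx}{x-2r\epsilon/b}. \label{eq:near}
\end{equation}

The total capacity at $\theta'$ is $c+w-(x-x')>c$, so the total load is still $c$. Since $x'<x$, some Worker $j\ne i$ has a larger load at $\theta'$ than at $\theta$. He is hired at $\theta'$, and he is one of the $u$ rivals who had idle capacity at $\theta$. By replacement monotonicity, the rivals who were filled to capacity at $\theta$ are still filled at $\theta'$. Hence $u_j(\theta')\le u-1$. The pay gap and the induction hypothesis give
\begin{equation*}
r_i(\theta')\ge r_j(\theta')-\Delta\ge\bar b-u\Delta .
\end{equation*}
Combining this with \eqref{eq:near} and letting $\epsilon\to0$ gives $r\ge\bar b-u\Delta$.

\section{Proof of Lemma \ref{lem:truncation}} \label{app:truncation}
Fix the other reports. For $z>0$, let $\pi(z)=\sup\{s\in(0,\bar b]:D_i(s)\ge z\}$, with $\sup\emptyset=0$. This function is non-increasing. For any report that produces the load $x$, the payment \eqref{eq:pay} equals
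\begin{equation*}
\int_0^{\bar b}\min\big(x,D_i(s)\big)\,ds=\int_0^x\pi(\xi)\,d\xi .
\end{equation*}
A worker who delivers $z\le x$ earns the fraction $z/x$ of this amount. Since $\pi$ is non-increasing, this is at most $\int_0^z\pi$. So no strategy of type $(b_i,q_i)$ yields more than
\begin{equation*}
\max_{0\le z\le q_i}\int_0^z\big(\pi(\xi)-b_i\big)\,d\xi .
\end{equation*}
The integrand is non-negative for $\xi\le D_i(b_i)$ and non-positive for $\xi>D_i(b_i)$. The maximum is therefore attained at $z=\min(q_i,D_i(b_i))$. A truthful report followed by full delivery yields exactly this value.

\section{Proof of Lemma \ref{lem:form}} \label{app:form}
We first note that
\begin{equation}
\bar b=e_0\ge e_1\ge\cdots\ge e_n,\qquad e_t\ge b_{\sigma_t}. \label{eq:order}
\end{equation}
The second claim is immediate. The first follows by induction, because $h(t)$ is non-decreasing in $t$ and the set $A$ shrinks.

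Fix the reports of all workers other than $i$. Define the \emph{reference run} by running the loop with $b_i=0$ until Worker $i$ leaves, say at step $T$. Write $\sigma_t^0$ and $e_t^0$ for its exits and prices. Let $A_t$ be the set of workers other than $i$ who are present at the start of step $t\le T$. The loop uses a worker's capacity only after he has left, so none of these objects depends on $q_i$.

Now let Worker $i$ bid $s$, and suppose that the run agrees with the reference run before some step $t<T$.
\begin{itemize}
\item If $s<e_t^0$, step $t$ is the same as in the reference run.
\item If $s>e_t^0$, he leaves at step $t$.
\item If $s=e_t^0$, one of these two outcomes occurs, and which one does not depend on $q_i$.
\end{itemize}
If he reaches step $T$, he leaves there whatever he bids. Indeed, either he is alone, or he has the largest index present and all the other bids present are below $e^0_{h(T)}-\Delta$. Hence he leaves at a step $t(s)\le T$ that is non-increasing in $s$ and independent of $q_i$. The run agrees with the reference run before that step.

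\subsection*{Form of the load}
Suppose first that $\ell(A_1)+L\ge c$. Define
\begin{equation*}
D_i(s)=\min\Big(L,\ \big(c-\ell(A_{t(s)})\big)^+\Big),
\end{equation*}
which is non-increasing in $s$. If $\ell(A_1)+\ell_i\ge c$, there is no remainder, and his load is $\min(q_i,D_i(s))$ by construction. If $\ell(A_1)+\ell_i<c$, then $\ell_i<L$, so $q_i=\ell_i<c-\ell(A_1)\le D_i(s)$. His load is then $q_i=\min(q_i,D_i(s))$.

Suppose next that $\ell(A_1)+L<c$. Then there is a remainder whatever he reports. His load is $\min(q_i,D_i)$ with the constant
\begin{equation*}
D_i=L+\Big(c-L-\ell(A_1)-\sum_{j<i}(q_j-\ell_j)\Big)^+ .
\end{equation*}

\subsection*{Replacement monotonicity}
Consider the following filling order for the other workers, which does not depend on the report of Worker $i$.
\begin{enumerate}
\item Fill the workers of $A_T$ up to $\ell_j$, in index order.
\item Fill $\sigma^0_{T-1},\ldots,\sigma^0_1$ up to $\ell_j$, in this order.
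\item Fill all workers $j\ne i$ up to $q_j$, in index order.
\end{enumerate}
If Worker $i$ leaves at step $t$ and is hired, every member of $A_t$ is filled up to $\ell_j$. These workers form an initial segment of the order above. Algorithm \ref{alg:paced} gives any further work for the others to $\sigma^0_{t-1},\ldots,\sigma^0_1$ up to $\ell_j$, and then in index order up to $q_j$. So whenever he is hired, the other loads are obtained by assigning $c-x_i$ units in this fixed order, as far as capacity allows. Each of them is therefore a non-increasing function of $x_i$.

\section{Proof of Lemma \ref{lem:window}} \label{app:window}
If $\sum_j\ell_j<c$, the loads do not depend on the bids, and \eqref{eq:pay} gives $p_i=\bar bx_i$. Otherwise,
\begin{equation}
\ell(\{\sigma_{m+1},\ldots,\sigma_n\})<c\le\ell(\{\sigma_m,\ldots,\sigma_n\}). \label{eq:margin}
\end{equation}
Let $i=\sigma_t$ be hired, so that $t\ge m$ and $b_i\le e_m$ by \eqref{eq:order}. The first $t-1$ steps agree with his reference run. Let $x_i(s)$ be his load when he bids $s$ instead. By Lemma \ref{lem:form}, $x_i(s)\le x_i$ for $s\ge b_i$.

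For the lower bound, let $b_i\le s<e_m$. If $t=m$, then with the bid $s$ he is still present after the same first $m-1$ steps, so his load is at least $x_i$. If $t>m$, he is still present after the same first $m$ steps, so by \eqref{eq:margin} he receives $\ell_i=x_i$. In both cases $x_i(s)=x_i$, and \eqref{eq:pay} gives $p_i\ge e_mx_i$.

For the upper bound, write $h=h(m)$. If $h=0$, the claim is $p_i\le\bar bx_i$, which follows from \eqref{eq:pay}. If $h\ge1$ and $s>e_h$, he leaves at step $h$ or earlier. The other workers then present have a total $\ell$ of at least
\begin{equation*}
\ell(\{\sigma_h,\ldots,\sigma_n\})-\ell_i\ \ge\ L+c-\ell_i\ \ge\ c,
\end{equation*}
by the definition of $h$ and \eqref{eq:margin}. Hence $x_i(s)=0$ for $s>e_h$, and \eqref{eq:pay} gives $p_i\le e_hx_i$.

\section{Proof of Theorem \ref{thm:cost}} \label{app:cost}
We first show that, in any run, the workers dismissed at prices above $y$ have a total $\ell$ of at most $2L(\bar b-y)/\Delta$. Divide these dismissals into consecutive blocks, closing a block as soon as its total reaches $L$. The last block may be incomplete, and each block has a total below $2L$. Suppose there are $K\ge1$ blocks, and let $d_g$ be the price at the first dismissal of block $g$.

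A dismissal at step $t$ occurs at the price $e_{h(t)}-\Delta$, so $d_1\le\bar b-\Delta$. Suppose blocks $g$ and $g+1$ begin at steps $t$ and $t'$. At least $L$ units leave in steps $t,\ldots,t'-1$, so $h(t')\ge t$. By \eqref{eq:order}, $d_{g+1}\le d_g-\Delta$. Thus $y<d_K\le\bar b-K\Delta$, and the bound follows.

Now assume \eqref{eq:enough}, which implies that there is no remainder. Consider the run in which Worker $i$ bids some $s>y$ and all else is unchanged. By \eqref{eq:order}, all exits before his occur at prices above $y$. A worker who bids at most $y$ can leave at such a price only by dismissal. So when Worker $i$ leaves, the others still present have a total $\ell$ of at least
\begin{equation*}
\sum_{j\ne i:\,b_j\le y}\ell_j-\frac{2L(\bar b-y)}{\Delta}\ \ge\ c .
\end{equation*}
Hence $x_i(s)=0$ for all $s>y$. A hired worker therefore has $b_i\le y$, and \eqref{eq:pay} gives $p_i\le yx_i$.

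\section{Proof of Theorem \ref{thm:large}} \label{app:large}
Part 1 follows from Theorem \ref{thm:gap}, since rates are positive and the total load is at most $c$.

The paced auction never pays a rate above $\bar b$. Hence, by Theorem \ref{thm:cost}, it satisfies
\begin{equation}
S_n\ge(\bar b-y)\Pr\big[\text{\eqref{eq:enough} holds}\big]\qquad(0<y\le\bar b). \label{eq:saving}
\end{equation}

For Part 2, choose $L$ large and $y_0<\bar b$ close to $\bar b$ so that
\begin{equation*}
3\eta:=F(y_0)\,\E\min(q_1,L)-\rho\bar q>0 .
\end{equation*}
By the law of large numbers, there is an $n_0\ge L/\eta$ such that, for $n\ge n_0$, the event $\sum_{j:\,b_j\le y_0}\ell_j\ge c+2\eta n$ has probability at least $1/2$. Define $y\ge y_0$ by
\begin{equation*}
\bar b-y=\min\Big(\bar b-y_0,\ \frac{\eta n\Delta}{2L}\Big).
\end{equation*}
Then $L+2L(\bar b-y)/\Delta\le2\eta n$, so \eqref{eq:enough} holds on this event. By \eqref{eq:saving}, Part 2 holds with $a=\frac12\min\big(1-y_0/\bar b,\ \eta/(2L)\big)$.

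For Part 3, fix $y\in(y^*,\bar b)$. Since $F(y)>\rho$, there is an $L_0$ with $F(y)\E\min(q_1,L_0)>\rho\bar q$. For large $n$ we have $L_n\ge L_0$. Moreover,
\begin{equation*}
L_n+\frac{2L_n\bar b}{\Delta_n}\le\sqrt{n\bar b}+\frac{2\bar b\,n}{\sqrt{n\Delta_n}}=o(n).
\end{equation*}
By the law of large numbers, \eqref{eq:enough} holds with probability tending to $1$. Now apply \eqref{eq:saving} and let $y\downarrow y^*$.

For Part 4, apply Myerson's Lemma conditionally on all the capacities and the other bids. Individual rationality at the bid $\bar b$ gives $\kappa\ge0$, so $\E p_i\ge\E[\delta(b_i)x_i]$. Put $\delta^*=\delta(y^*)$. Using $x_i\le q_i$, independence and regularity, we obtain
\begin{align*}
cS_n&\le(\bar b-\delta^*)\E\sum_ix_i+\E\sum_i\big(\delta^*-\delta(b_i)\big)x_i\\
&\le(\bar b-\delta^*)\E\sum_ix_i+n\bar q\int_0^{y^*}\big(\delta^*-\delta(b)\big)f(b)\,db .
\end{align*}
Since $\int_0^y\delta(b)f(b)\,db=yF(y)$, the last term equals $n\bar q\rho(\delta^*-y^*)=c(\delta^*-y^*)$. By \eqref{eq:feasible} and the law of large numbers, $\E\sum_ix_i=c(1-o(1))$. Hence $S_n\le\bar b-y^*+o(1)$.

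\end{document}
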